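# The price of commitment in online pricing with network externalities

Claude

*Autonomous unpublished manuscript*

**Keywords:** Social networks; Pricing; Adaptivity gap; Online algorithm; Lower bound

**Abstract.** A monopolist sells a good to buyers who arrive in uniformly random order. Each buyer's value is a known initial value plus nonnegative additive influences from earlier purchasers. Ehsani et al. (2012) computed optimal private prices for symmetric influences, with each price chosen when its buyer arrives. We ask how much profit survives if prices must be named in advance.

Suppose first that no initial value is below the manufacturing cost. If each buyer gives equal weight to all her friends, then on every directed network some fixed list of private prices earns a $1/e^2$ fraction of the adaptive optimum. Complete networks show that this constant is best possible. For arbitrary weights the best fraction lies between $1/8$ and $1/e^2$. It is exactly $1/e^2$ if the seller may choose when to send each buyer her one irrevocable offer. For such offers we also give an asymptotically tight guarantee under arbitrary costs. Finally, with arbitrary costs it is NP-hard to decide whether any price list is profitable, even for symmetric influences.

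## 1. Introduction

Many products become more useful to a customer as her friends adopt them. A seller who knows the social network can exploit this by charging little to some customers and recovering the discount from those they influence.

Ehsani, Ghodsi, Khajenezhad, Mahini and Nikzad [1] study such a seller when buyers arrive in random order and each unit has a manufacturing cost. They compare a unique price, fixed in advance, with private prices chosen as the buyers arrive. Private prices can be far more profitable, and for symmetric influences a minimum cut gives the optimal ones.

The second seller has two advantages over the first. She can treat buyers differently, and she can wait until a buyer arrives before naming her price. A seller who mails personal coupons has only the first advantage. If she names a low price, she cannot collect the influence that the buyer receives later. If she names a high price, the buyer may come too early and refuse, and this refusal may cause others. We measure the resulting loss, and so determine how far the result of [1] on private prices extends to a seller who commits.

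**Our results.** We consider two forms of commitment. A *price list* fixes all private prices before the market opens. With *advance offers*, the seller watches the market and chooses when to send each price. However, the price must be sent before its buyer arrives and can never be changed. Influences are nonnegative and additive throughout.

Let $B$ be the total initial value net of cost, and let $W$ be half the total weight of the directed edges. Define

$$\Phi(B,W)=\max_{0\le s\le 1}\Big\{s\big(1+\ln\tfrac1s\big)B+\big(s\ln\tfrac1s\big)^2W\Big\},$$

where the expression is $0$ at $s=0$. In Section 3, we show that advance offers earn at least $\Phi(B,W)$ in every market. On the complete network with $n$ identical buyers and unit weights, they earn at most $\Phi(B,W)+O(n^{3/2})$.

In Section 4, we turn to price lists. Our main theorem is that a list also earns $\Phi(B,W)$, with no error term, if net initial values are nonnegative and each buyer weights her friends equally. The network may be any directed graph. For general weights and costs, we prove the same bound up to an error of one edge weight per buyer. We then show that, with costs, the profit of the best list is NP-hard to approximate within any factor. This holds in the symmetric model, where [1] solves the adaptive problem exactly.

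In Section 5, we compare the sellers. With nonnegative net initial values, the worst-case loss is exactly $e^2\approx7.39$ for advance offers. It is also exactly $e^2$ for price lists under equal influences. For price lists with arbitrary weights, we only place it between $e^2$ and $8$. On large complete networks, commitment also divides the highest cost at which the seller can profit by about $4.965$.

**Related work.** Hartline, Mirrokni and Sundararajan [2] introduced influence-and-exploit strategies, which give the good to some buyers and charge the others. Our factor $8$ is a direct adaptation of this idea. Fotakis and Siminelakis [3] improved the guarantees of [2], in part by assigning buyers at random to several classes of acceptance probabilities. We borrow that way of describing a strategy. In both papers the seller controls the order, and a price may depend on the purchases made so far. Mirrokni, Roch and Sundararajan [4] combine free copies with one fixed price. Candogan, Bimpikis and Ozdaglar [5] allow individual prices fixed in advance, but their buyers choose quantities in a simultaneous equilibrium, so nobody arrives too early.

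The closest question to ours is that of Correa et al. [6], who compare nonadaptive and adaptive private prices under random arrivals. They sell one item without externalities, and prove a tight nonadaptive guarantee of $1-1/e$ against the optimal auction. We know of no earlier bounds for lists of private prices in the model of [1].

## 2. Model

There is a set $V$ of $n$ buyers and an unlimited supply of the good. As in [1], we subtract the manufacturing cost from all values and prices. If the buyers in $S$ own the good, the value of buyer $i$ is

$$v_i(S)=b_i+\sum_{j\in S}w_{j,i},$$

where $b_i\in\mathbb R$, $w_{j,i}\ge0$ and $w_{i,i}=0$. The seller knows these numbers. The buyers arrive once each, in uniformly random order. Buyer $i$ buys if and only if her price $p_i$ is at most her value on arrival. The profit is the sum of the accepted prices.

The market is *symmetric* if $w_{i,j}=w_{j,i}$ for all $i,j$. It has *equal influences* if for every $i$ there is $w_i>0$ such that $w_{j,i}\in\{0,w_i\}$ for all $j$. This includes all unweighted directed and undirected networks.

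We compare three problems.

- In DifferentPrices, the seller chooses $p_i$ when $i$ arrives, knowing the history.
- In AdvanceOffers, before each arrival the seller may send prices to any buyers who do not yet have one. She knows the history, but not who comes next. A price cannot be changed or withdrawn, and a buyer who arrives without one does not buy.
- In PriceList, all prices are chosen before the first arrival.

Denote the optimal expected profits by $\mathrm{OPT}$, $\mathrm{OFFER}$ and $\mathrm{LIST}$. Clearly $\mathrm{LIST}\le\mathrm{OFFER}\le\mathrm{OPT}$. Randomization is allowed. By averaging, a random list is no better than the best deterministic one.

Put $B=\sum_i b_i$ and $W=\frac12\sum_{i,j}w_{j,i}$. If all $b_i\ge0$, the adaptive seller does best by selling to everyone at full value. Since $j$ precedes $i$ with probability $\frac12$,

$$\mathrm{OPT}=B+W\qquad\text{if all }b_i\ge 0. \tag{1}$$

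We generate the order by independent arrival times $t_i$, uniform on $[0,1]$, and ignore ties of probability zero. We write $x^+=\max(x,0)$.

## 3. Advance offers

In this section, we first give a strategy for AdvanceOffers. We then prove that it is asymptotically optimal on complete networks.

For $y\in[0,1]^V$, define

$$Q(y)=\sum_i y_i\Big(b_i+\sum_j w_{j,i}(y_j-y_i)^+\Big).$$

The number $y_i$ will be the target probability that $i$ buys. We draw these targets from a truncated equal-revenue distribution.

**Lemma 1.** *Let $0<s\le1$ and $L=\ln(1/s)$. Let $y_i=\min(1,s/\xi_i)$, where the $\xi_i$ are independent and uniform on $(0,1]$. Then $y\in[s,1]^V$ and*

$$E[Q(y)]=s(1+L)B+s^2L^2W.$$

*In particular, $\max_yQ(y)\ge\Phi(B,W)$.*

**Proof.** For $s\le x\le1$ we have $\Pr(y_j\ge x)=s/x$. Hence $E[y_j]=s(1+L)$ and $E[(y_j-x)^+]=s\ln(1/x)$. The variable $y_i$ has density $s/x^2$ on $(s,1)$ and an atom at $1$. So for $i\ne j$,

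$$E[y_i(y_j-y_i)^+]=\int_s^1\frac{s^2\ln(1/x)}{x}\,dx=\frac{s^2L^2}{2}.$$

The weights sum to $2W$, which gives the formula. The case $s=0$ in $\Phi$ is covered by $Q(0)=0$. □

**Theorem 2.** *In every market, $\mathrm{OFFER}\ge\Phi(B,W)$.*

**Proof.** The seller can simulate the arrival times. She draws $n$ independent uniform numbers and treats the $r$th smallest as the time of the $r$th arrival.

Fix $y$. At time $1-y_i$, if $i$ has not arrived, the seller offers her a price equal to her current value. Values never decrease, so $i$ buys exactly when $t_i>1-y_i$, which has probability $y_i$. Her price includes $w_{j,i}$ exactly when $1-y_j<t_j<1-y_i$. This event has probability $(y_j-y_i)^+$ and is independent of $t_i$. The expected profit is therefore $Q(y)$, and Lemma 1 applies. □

**Theorem 3.** *Suppose that $w_{j,i}=1$ for all $i\ne j$, and that $b_i=b$ for all $i$, where $b\in\mathbb R$. Then*

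$$\mathrm{OFFER}\le\Phi\Big(n\big(b+\sqrt n+\tfrac12\big),\ \frac{n^2}{2}\Big)\le\Phi(B,W)+O(n^{3/2}).$$

**Proof.** Fix any strategy. Call a buyer *active* if she has not arrived and holds an offer that is at most her current value. An active buyer is certain to buy, at a price no greater than her value when she became active.

Index the arrivals by the number $r=n,\dots,1$ of remaining buyers. Let $a_r$ be the number of active buyers just before arrival $r$, after the seller has sent her offers. Let $X_r$ indicate a sale at this arrival. Given the past, $X_r$ has mean $q_r=a_r/r\in[0,1]$. Put $Z=\sum_rX_r$ and $A=\sum_rq_r$.

The values of the purchasers on arrival add up to $bZ+Z(Z-1)/2$. A sale at arrival $r$ raises the values of the other $a_r-1$ active buyers by one each, and the seller collects none of this increase. So the profit $R$ satisfies

$$R\le bZ+\frac{Z(Z-1)}2-\sum_rX_r(a_r-1)=\Big(b+\frac12\Big)Z+\frac{Z^2}2-\sum_rX_ra_r .$$

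The variables $X_r-q_r$ are martingale differences. Hence $E[Z]=E[A]$ and $E[(Z-A)^2]\le E[A]$. Since $Z+A\le2n$, we also have $E[(Z+A)^2]\le4nE[A]$. The Cauchy–Schwarz inequality gives $E[Z^2]-E[A^2]\le2\sqrt n\,E[A]$. With $b'=b+\sqrt n+\frac12$, we obtain

$$E[R]\le E\Big[b'A+\frac{A^2}2-\sum_r rq_r^2\Big]. \tag{2}$$

We bound the bracket for each outcome. It is zero if $A=0$. Otherwise there is $s\in(0,1]$ with $A=ns(1+L)$, where $L=\ln(1/s)$. Let $q(x)=q_r$ for $x\in((r-1)/n,r/n]$. Then

$$\int_0^1q(x)\,dx=s(1+L),\qquad \sum_r rq_r^2\ge n^2\int_0^1xq(x)^2\,dx .$$

For $q\in[0,1]$, the quantity $2sq-xq^2$ is at most $2s-x$ when $x\le s$, and at most $s^2/x$ when $x>s$. Integrating these bounds gives

$$\int_0^1xq(x)^2dx\ge2s^2(1+L)-\frac32s^2-s^2L=s^2\Big(L+\frac12\Big).$$

So the bracket in (2) is at most $s(1+L)\,nb'+s^2L^2\,n^2/2$, which proves the first inequality. The second holds because both coefficients in the definition of $\Phi$ lie in $[0,1]$. □

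## 4. Price lists

In the proof of Theorem 2, each purchase depends only on the buyer's own arrival time. Under a price list, purchases are correlated through the whole network. We control this correlation by deleting one buyer, a device familiar from the analysis of online matching (see, for example, [7]).

Consider a list whose prices may be random but are independent of the arrival times. Let $S(t)$ be the set of buyers who have bought by time $t$, inclusive. Induction along the arrival order gives the following *monotonicity* property: for fixed prices and arrival times, deleting buyers or edges can only shrink $S(t)$.

Let $\mathcal A$ be an upward closed family of subsets of $V$, which may depend on the prices. Its *hitting time* is the first $t\in[0,1]$ with $S(t)\in\mathcal A$, or $1$ if there is none.

**Lemma 4.** *Let $T$ be the hitting time of $\mathcal A$, and let $u$ be uniform on $[0,1]$ and independent of everything else. For every buyer $j$,*

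$$\Pr(j\in S(T))\ \ge\ \Pr(j\text{ buys})-\Pr\big(S(u)\setminus\{j\}\in\mathcal A\big)\ \ge\ \Pr(j\text{ buys})-(1-E[T]).$$

**Proof.** Let $S^{-j}(t)$ be the set of owners in the market with $j$ deleted. The two markets agree before $t_j$, so $t_j>T$ implies $S^{-j}(t_j)\in\mathcal A$. The time $t_j$ is independent of $S^{-j}$ and $\mathcal A$. By monotonicity,

$$\Pr(t_j>T)\le\Pr\big(S^{-j}(u)\in\mathcal A\big)\le\Pr\big(S(u)\setminus\{j\}\in\mathcal A\big).$$

If $j$ buys and $t_j\le T$, then $j\in S(T)$. This proves the first inequality. The second follows from $\Pr(S(u)\in\mathcal A)=1-E[T]$. □

Let $\tau_i$ be the hitting time of $\{S:v_i(S)\ge p_i\}$. Buyer $i$ cannot buy before $\tau_i$, so this time can be computed in the market without her and does not depend on $t_i$. She buys exactly when $t_i>\tau_i$. Thus

$$\Pr(i\text{ buys})=1-E[\tau_i]. \tag{3}$$

We also need the following classical theorem [8].

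**Poincaré–Miranda theorem.** Let $f$ be a continuous map from a box $\prod_i[l_i,r_i]\subset\mathbb R^n$ to $\mathbb R^n$. Suppose that, for every $i$, we have $f_i\ge0$ on the face $x_i=l_i$ and $f_i\le0$ on the face $x_i=r_i$. Then $f$ has a zero.

**Theorem 5.** *Let $m_i=\max_jw_{j,i}$.*

*(a) In every market, $\mathrm{LIST}\ge\Phi(B,W)-\sum_im_i$.*

*(b) If all $b_i\ge0$, then $\mathrm{LIST}\ge\frac34B+\frac18W$.*

**Proof.** (a) Fix $y\in[0,1]^V$ and $\epsilon>0$. Set $p_i=b_i+\kappa_i+\epsilon\zeta_i$, where the $\zeta_i$ are independent and uniform on $[0,1]$, and $\kappa_i\in[-\epsilon,\sum_jw_{j,i}]$.

The law of the list is continuous in $\kappa$ in total variation, so the purchase probabilities are continuous in $\kappa$. Buyer $i$ buys with probability $1$ when $\kappa_i$ is at its lower end, and with probability $0$ when it is at its upper end. By the Poincaré–Miranda theorem, some $\kappa$ gives $\Pr(i\text{ buys})=y_i$ for all $i$.

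The influence on $i$ rises in steps of at most $m_i$. Hence $\sum_{j\in S(\tau_i)}w_{j,i}\le\kappa_i+\epsilon+m_i$, including when $\tau_i$ is $0$ or $1$. Lemma 4 and (3) give $\Pr(j\in S(\tau_i))\ge(y_j-y_i)^+$. Taking expectations,

$$\kappa_i\ge\sum_jw_{j,i}(y_j-y_i)^+-m_i-\epsilon .$$

The expected profit is at least $\sum_iy_i(b_i+\kappa_i)\ge Q(y)-\sum_im_i-n\epsilon$. Let $\epsilon\to0$ and apply Lemma 1.

(b) Put each buyer in a set $F$ independently with probability $\frac12$. Charge $b_i$ to each $i\in F$, and charge $b_i+\frac12\sum_{j\in F}w_{j,i}$ to each $i\notin F$. All members of $F$ buy.

Reversing the order exchanges the buyers before $i$ with those after her. So, given $F$, each $i\notin F$ buys with probability at least $\frac12$. The expected payment of $i$ is therefore at least $\frac12b_i+\frac14\big(b_i+\frac14\sum_jw_{j,i}\big)$. Summing over $i$ proves the claim. □

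If no edge carries more than a $\delta$ fraction of the weight entering its head, the error in (a) is at most $2\delta W$. In sparse networks, however, it can exceed the main term. We now remove it for equal influences.

### 4.1. Equal influence model

Under equal influences, a price specifies how many friends must buy first. The next lemma restricts the resulting demand curve, however the friends' purchases are correlated through the network.

Fix a list as above and a set $J$ of $d\ge1$ buyers. For an independent uniform time $u$, let

$$N=|S(u)\cap J|,\qquad D(k)=\Pr(N\ge k).$$

Thus $D(0)=1$ and $D(d+1)=0$.

**Lemma 6.** *Suppose that $\sum_{j\in J}\Pr(j\text{ buys})\ge Y\ge0$. Then:*

*(i) $(d-k)D(k)+kD(k+1)\ge Y-k$ for $1\le k\le d$;*

*(ii) $D(1)\ge\frac Yd-\frac1{d+1}$;*

*(iii) if $d=1$, then $D(1)\ge Y^2/2$.*

**Proof.** (i) Apply Lemma 4 to $\mathcal A=\{S:|S\cap J|\ge k\}$. For $j\in J$,

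$$\Pr\big(S(u)\setminus\{j\}\in\mathcal A\big)=D(k)-\Pr\big(N=k,\ j\in S(u)\big).$$

Summed over $J$, these probabilities give $dD(k)-k\Pr(N=k)=(d-k)D(k)+kD(k+1)$. Since $|S(T)\cap J|\le k$, summing the first inequality of Lemma 4 over $J$ proves (i).

(ii) Let $T$ be the time of the first purchase in $J$, or $1$ if there is none. Then $D(1)=1-E[T]$.

Condition on the prices and on the arrival times outside $J$. Let $S'(t)$ be the set of owners when all of $J$ is deleted. For $j\in J$, let $\rho_j$ be the first time with $v_j(S'(t))\ge p_j$, or $1$ if there is none. We have $S(t)=S'(t)$ for $t<T$. Therefore

$$T=\min\big(\{t_j:j\in J,\ t_j>\rho_j\}\cup\{1\}\big),\qquad (T-\rho_j)^+=(T-\tau_j)^+ .$$

Put $g(t)=\sum_{j\in J}(t-\rho_j)^+$. Under the conditioning, the AM–GM inequality gives, for $t<1$,

$$\Pr(T>t)=\prod_{j\in J}\big(1-(t-\rho_j)^+\big)\le\Big(1-\frac{g(t)}d\Big)^d.$$

Since $g(0)=0$ and $g(1)\le d$,

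$$E[g(T)]=\int_0^1g'(t)\Pr(T>t)\,dt\le\int_0^d\Big(1-\frac xd\Big)^ddx=\frac d{d+1}.$$

On the other hand, $g(T)\ge dT-\sum_{j\in J}\tau_j$. Removing the conditioning and using (3), we get $Y-dD(1)\le d/(d+1)$.

(iii) Let $J=\{j\}$. Then $D(1)=\Pr(\tau_j<t_j\le u)=E[(1-\tau_j)^2]/2$. Apply Jensen's inequality and (3). □

The strategy of Theorem 2 sells with probability $y$ and charges for an average of $\theta$ friends, where $\theta$ need not be an integer. We show that a random threshold, chosen in advance, matches both its probability of sale and its revenue.

**Lemma 7.** *Let $\frac13\le y<1$ and $\theta>0$, and suppose that $\sum_{j\in J}\Pr(j\text{ buys})\ge dy+\theta$. Then there is a random variable $K$ with values in $\{0,\dots,d\}$ such that*

$$E[D(K)]\ge y\qquad\text{and}\qquad E[KD(K)]\ge\theta y .$$

**Proof.** We use Lemma 6 with $Y=dy+\theta$. Write $z=1-y$. Since $Y\le d$, we have $\theta\le dz$.

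*Case 1: $\theta\le1$.* We claim that

$$D(1)(z+\theta y)\ge\theta y. \tag{4}$$

Given (4), put $\pi=\theta y/D(1)\le z+\theta y\le1$. Let $K=1$ with probability $\pi$, and $K=0$ otherwise. Then $E[KD(K)]=\theta y$ and $E[D(K)]=1-\pi+\theta y\ge y$, as required.

To prove (4), suppose first that $dy<z$. Since $y\ge\frac13$, this forces $d=1$ and $z>\frac12$. Lemma 6(iii) gives $D(1)\ge(y+\theta)^2/2\ge2\theta y$, and (4) follows.

Now suppose that $dy\ge z$, and put $x=\theta/d\le z$. Lemma 6(ii) gives

$$D(1)\ge y+x-\frac1{d+1}=y+\frac{x-(1-\theta)}{d+1}.$$

Using $y(z+\theta y)-\theta y=yz(1-\theta)$, we obtain

$$
\begin{aligned}
(d+1)\big[D(1)(z+\theta y)-\theta y\big]
&\ge(1-\theta)\big[(d+1)yz-z-\theta y\big]+x(z+\theta y)\\
&=(1-\theta)\big[dy(z-x)-z^2\big]+x(z+\theta y)\\
&\ge-(1-\theta)xz+xz\ \ge\ 0 .
\end{aligned}
$$

*Case 2: $\theta>1$.* Suppose that no such $K$ exists. Then the convex hull of the points $(D(k),kD(k))$, $0\le k\le d$, misses the quadrant $[y,\infty)\times[\theta y,\infty)$. By strict separation, there are $\alpha,\beta\ge0$ with

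$$(\alpha+\beta k)D(k)<(\alpha+\beta\theta)y\qquad(0\le k\le d).$$

The inequality for $k=0$ rules out $\beta=0$, so we may take $\beta=1$. Put $h=\theta+\alpha$. Then $D(k)<yh/(k+\alpha)$ for $1\le k\le d+1$.

For $1\le k\le d$ and $a=k+\alpha$, Lemma 6(i) now gives

$$dy+h-a<yh\Big(\frac da-\frac{k}{a(a+1)}\Big).$$

Multiplying by $a$ and rearranging yields $(a-h)(a-dy)>kyh/(a+1)$. With $\theta'=dy-\alpha$, this reads

$$(k-\theta)(k-\theta')>ky\,\frac{\theta+\alpha}{k+1+\alpha}. \tag{5}$$

If $k+1\ge\theta$, the right side is at least $y\theta k/(k+1)$.

Let $\ell=\lfloor\theta\rfloor$, $\lambda=\theta-\ell$ and $\lambda'=\theta'-\ell$. Since $1<\theta<d$, we may apply (5) with $k=\ell$ and with $k=\ell+1$. This gives

$$\lambda\lambda'>\frac{y\theta}2,\qquad(1-\lambda)(1-\lambda')>\frac{2y\theta}3 .$$

In particular, $0<\lambda<1$. Divide these inequalities by $\lambda$ and $1-\lambda$ respectively, and add them. Using $\theta\ge1+\lambda$ and writing $r=\lambda/(1-\lambda)$, we get

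$$1>y(1+\lambda)\Big(\frac1{2\lambda}+\frac2{3(1-\lambda)}\Big)=y\Big(\frac53+\frac1{2r}+\frac{4r}3\Big)\ge y\Big(\frac53+2\sqrt{\frac23}\Big)>3y .$$

This contradicts $y\ge\frac13$. □

We can now build the list one buyer at a time.

**Algorithm 1.** A price list for equal influences, with parameter $s\in[1/e,1]$.

1. Draw $y$ as in Lemma 1.
2. Delete every edge $(j,i)$ with $y_j\le y_i$. Let $J_i$ be the set of remaining in-neighbors of $i$, and let $\theta_i=\sum_{j\in J_i}(y_j-y_i)$.
3. Process the buyers in nonincreasing order of $y_i$. If $J_i=\emptyset$, set $K_i=0$. Otherwise, choose the law of $K_i$ by Lemma 7, applied to $J_i,y_i,\theta_i$ in the pruned market on $\{j:y_j>y_i\}$. Set $p_i=b_i+w_iK_i$.
4. Draw the $K_i$ independently and return the list.

**Theorem 8.** *If a market has equal influences and all $b_i\ge0$, then*

$$\mathrm{LIST}\ \ge\ \Phi(B,W)\ \ge\ \frac2eB+\frac1{e^2}W\ \ge\ \frac{\mathrm{OPT}}{e^2}.$$

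*For every $\epsilon>0$, a randomized algorithm outputs a list with expected profit at least $(e^{-2}-\epsilon)\mathrm{OPT}$, in time polynomial in the input size and $1/\epsilon$.*

**Proof.** Both coefficients in the definition of $\Phi$ increase on $(0,1/e]$. As $B\ge0$, the maximum is attained at some $s\ge1/e>\frac13$. Run Algorithm 1 with this $s$, and condition on $y$.

We show by induction that, in the pruned market, buyer $i$ buys with probability at least $y_i$ and pays at least $y_i(b_i+w_i\theta_i)$ in expectation. This is clear if $J_i=\emptyset$. Otherwise, the induction hypothesis gives

$$\sum_{j\in J_i}\Pr(j\text{ buys})\ge|J_i|\,y_i+\theta_i,$$

so Lemma 7 applies. All remaining edges lead from larger to smaller targets. Hence the purchases in $J_i$ are independent of $t_i$ and $K_i$, and $t_i$ can play the role of $u$. So $i$ buys with probability $E[D(K_i)]\ge y_i$, and her expected payment is

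$$b_iE[D(K_i)]+w_iE[K_iD(K_i)]\ge y_i(b_i+w_i\theta_i).$$

The expected profit in the pruned market is thus at least $Q(y)$. Restoring the deleted edges can only add purchases, and all prices are nonnegative. Averaging over $y$ gives $\mathrm{LIST}\ge\Phi(B,W)$. The other two inequalities follow from the choice $s=1/e$ and from (1).

For the efficient version, take $s=1/e$ and a small $\eta$ with $1/\eta$ an integer. Round each $y_i$ up to a multiple of $\eta$, which changes $Q(y)$ by $O(\eta)(B+W)$. In step 3, let $d=|J_i|$ and simulate the buyers already priced to obtain estimates $\hat D(k)$, with $\hat D(0)=1$. By Hoeffding's inequality, $O(\eta^{-2}\log(n/\eta))$ trials per buyer make all estimates accurate to within $\eta$ with probability at least $1-\eta$.

Solve the linear program that maximizes $E[K\hat D(K)]$ subject to $E[\hat D(K)]\ge y_i-\eta$. If the estimates so far are accurate, Lemma 7 shows that its solution satisfies

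$$E[D(K)]\ge y_i-2\eta,\qquad E[KD(K)]\ge y_i\theta_i-2\eta d.$$

Now reset $K$ to $0$ with probability $2\eta/(1-y_i+2\eta)$. This restores $E[D(K)]\ge y_i$, so the induction continues. It lowers the second bound by at most $2\eta d$, because $\theta_i\le d(1-y_i)$. The profit is nonnegative even when an estimate fails. The total loss is therefore $O(\eta)\mathrm{OPT}$, and we take $\eta$ proportional to $\epsilon$. □

### 4.2. Additive symmetric model

In the symmetric model, the values of a set $U$ of purchasers add up to $\sum_{i\in U}b_i+\frac12\sum_{i,j\in U}w_{j,i}$, whatever the order. This is why DifferentPrices reduces to a minimum cut [1]. For PriceList, no approximation guarantee is possible unless P = NP.

**Theorem 9.** *In symmetric markets where net initial values may be negative, it is NP-hard to decide whether $\mathrm{LIST}>0$. Hence it is NP-hard to approximate $\mathrm{LIST}$ within any factor.*

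**Proof.** Given a cubic graph $G$ on $n$ vertices and $1\le k\le n$, it is NP-complete to decide whether its independence number $\alpha(G)$ is at least $k$ [9, problem GT20]. Put $H=300n(n+1)$ and $C=145n/2+k-1$.

The buyers are the vertices of $G$ and a hub $h$. Each edge of $G$ has weight $100$, and the hub is joined to each vertex with weight $H$. Each vertex has $b_i=145-H$, and the hub has $b_h=-C$. We show that

$$\mathrm{LIST}=\max\{0,\ \alpha(G)-k+1\}.$$

Suppose first that some vertex $i$ has $p_i\le b_i$, so that she always buys. The values of the purchasers add up to at most $295n$ if the hub buys, and to at most $295n-H$ otherwise. If the hub arrives first and buys, then $i$ pays at least $H$ less than her value. So the profit is at most $295n-H$ whenever the hub arrives first. The expected profit is then at most $295n-H/(n+1)<0$.

We may thus assume that $p_i>b_i$ for every vertex. Then only the hub can be the first purchaser. If $p_h>-C$, nobody buys. Otherwise the hub always buys and pays at most $-C$, and vertices that arrive before it refuse. A vertex that arrives after it has value $145$, plus $100$ for each neighbor in $G$ who has bought.

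Call a vertex *cheap* if $p_i\le145$. A cheap vertex pays at most $72.5$ in expectation. A vertex with price above $445$ never buys.

For $\ell\in\{1,2,3\}$, a vertex with price in $(45+100\ell,\,145+100\ell]$ buys only if at least $\ell$ of her three neighbors arrive after the hub and before her. These events have probabilities $\frac6{20}$, $\frac3{20}$ and $\frac1{20}$. Her expected payment is therefore at most $73.5$, $51.75$ and $22.25$ respectively.

Consider a vertex $i$ with $\ell=1$ who has a neighbor $j$ that is not cheap. The hub, $i$, $j$ and the neighbors of $i$ and $j$ in $G$ form a set of at most seven buyers. With probability at least $\frac1{210}$, its first three arrivals are $h,j,i$ in this order. In that event both $j$ and $i$ refuse, although $j$ arrived between $h$ and $i$. So $i$ pays at most $245\big(\frac6{20}-\frac1{210}\big)<72.5$ in expectation.

It follows that the vertices paying more than $72.5$ form an independent set. The expected profit is at most $-C+72.5n+\alpha(G)=\alpha(G)-k+1$. Equality is reached by charging $-C$ to the hub, $245$ to a maximum independent set and $145$ to the other vertices. Profit $0$ is reached by pricing everyone out. □

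## 5. Commitment vs. DifferentPrices

We now compare the sellers, beginning with markets in which every initial value covers the cost.

**Theorem 10.** *Consider markets with all $b_i\ge0$ and $\mathrm{OPT}>0$.*

*(a) Over markets with equal influences, $\sup\mathrm{OPT}/\mathrm{LIST}=e^2$.*

*(b) Over markets with arbitrary nonnegative weights, $\sup\mathrm{OPT}/\mathrm{OFFER}=e^2$ and $e^2\le\sup\mathrm{OPT}/\mathrm{LIST}\le8$.*

*The same statements hold when restricted to symmetric markets.*

**Proof.** The upper bounds follow from (1) and Theorems 8, 2 and 5(b). For the lower bounds, take the complete network with unit weights and $b=0$. It is symmetric, has equal influences, and has $\mathrm{OPT}=n(n-1)/2$. Since $s\ln(1/s)\le1/e$, Theorem 3 gives

$$\mathrm{LIST}\le\mathrm{OFFER}\le\frac{n^2}{2e^2}+n\Big(\sqrt n+\frac12\Big).$$

Let $n\to\infty$. □

With higher costs the ratio can be infinite, and the natural comparison is between break-even costs. Substituting $s=e^{-L}$ shows that $\Phi(B,W)>0$ if and only if $B+\gamma W>0$, where

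$$\gamma=\max_{L\ge0}\frac{L^2e^{-L}}{1+L}=\frac{2e^{-\sqrt2}}{1+\sqrt2}\approx0.2014 .$$

**Example 11.** Take the complete network with unit weights, gross initial values $0$ and manufacturing cost $c$, so that $b=-c$. The adaptive seller makes a profit exactly when $c<(n-1)/2$. By Theorem 3, $\mathrm{LIST}=\mathrm{OFFER}=0$ as soon as $c\ge\gamma n/2+\sqrt n+\frac12$. By Theorem 5(a), for fixed $\epsilon>0$ and large $n$, some list is profitable when $c\le(\gamma-\epsilon)n/2$. So either form of commitment divides the break-even cost by a factor tending to $1/\gamma\approx4.965$.

For advance offers, this is the worst case among symmetric markets with nonnegative gross initial values. Indeed, if the adaptive seller profits at cost $c$, then some set $U$ of buyers induces a market with $B+W>0$. At cost $\gamma c$, the market induced by $U$ has $B+\gamma W>0$. Theorem 2, applied to $U$ alone, then gives a positive profit.

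Our last example shows that the bound $\mathrm{LIST}\ge\Phi(B,W)$ of Theorem 8 does not extend to arbitrary weights.

**Example 12.** Take an undirected cycle on four buyers, with weights $1,2,1,2$ and all $b_i=2$. Under any list, a buyer's value on arrival lies in $\{2,3,4,5\}$. It reaches $3$, $4$ and $5$ with probability at most $\frac23$, $\frac12$ and $\frac13$ respectively. So no buyer pays more than $2$ in expectation, and $\mathrm{LIST}=8$. However, the choice $s=e^{-1/5}$ shows that $\Phi(8,6)>8.02$.

This example still has $\mathrm{OPT}/\mathrm{LIST}<e^2$. Whether the factor $8$ in Theorem 10(b) can be lowered to $e^2$ remains open.

## References

[1] S. Ehsani, M. Ghodsi, A. Khajenezhad, H. Mahini, A. Nikzad, Optimal online pricing with network externalities, Information Processing Letters 112 (2012) 118–123.

[2] J. Hartline, V.S. Mirrokni, M. Sundararajan, Optimal marketing strategies over social networks, in: WWW, 2008, pp. 189–198.

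[3] D. Fotakis, P. Siminelakis, On the efficiency of influence-and-exploit strategies for revenue maximization under positive externalities, arXiv:1110.1894.

[4] V.S. Mirrokni, S. Roch, M. Sundararajan, On fixed-price marketing for goods with positive network externalities, in: WINE, 2012.

[5] O. Candogan, K. Bimpikis, A. Ozdaglar, Optimal pricing in networks with externalities, Operations Research 60 (4) (2012) 883–905.

[6] J. Correa, P. Foncea, R. Hoeksma, T. Oosterwijk, T. Vredeveld, Posted price mechanisms for a random stream of customers, in: EC, 2017.

[7] N.R. Devanur, K. Jain, R.D. Kleinberg, Randomized primal-dual analysis of RANKING for online bipartite matching, in: SODA, 2013.

[8] W. Kulpa, The Poincaré–Miranda theorem, American Mathematical Monthly 104 (6) (1997) 545–550.

[9] M.R. Garey, D.S. Johnson, Computers and Intractability: A Guide to the Theory of NP-Completeness, W.H. Freeman, 1979.
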